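# COUNTERFACTUAL IDENTIFIABILITY OF LATENT STRUCTURAL CAUSAL MODELS IS DECIDED AT THE ROOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much exogenous variation a latent additive-noise structural causal model (SCM) needs before its counterfactuals are identified. Anonymous (2027) proved identifiability from one perfect intervention per non-root node, given Gaussian noise modulated by $2n+1$ values of an index in every regime. We show that, under an explicit nondegeneracy condition at each non-root node, the model is counterfactually identifiable if and only if the noise of its $r$ roots is identifiable on its own. For Gaussian noise, almost every choice of $r+1$ index values then suffices, and no smaller number has this property. A graph with one root thus needs two values, whatever its size. For location–scale noise of unknown analytic shape, almost every choice of $\max(4,2r+1)$ values suffices. Finally, the index need vary in only one regime, which answers a question of that work and reduces the number of observed distributions to $n+1$. No genericity is assumed of the mechanisms or the decoder.

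## 1 Introduction

How many hospitals must contribute records before a learned model can say what would have happened to one patient? When the causal variables are hidden behind a nonlinear decoder, one population is generally not enough. Identification draws on differences between populations and on interventions, and both are costly to collect.

Anonymous (2027) introduced *latent SCM isomorphism* and showed that isomorphic models agree on all counterfactuals. Their main result, Theorem 4 there, reaches the isomorphism from two resources. The first is a perfect intervention, with unknown target, at each non-root node. The second is an *exogenous index* that modulates Gaussian noise and takes $2n+1$ sufficiently different values in every regime. We call this the *$2n+1$ theorem*. For a graph with one root it uses $n(2n+1)$ distributions. That work leaves open whether Gaussianity can be dropped and whether the index may vary in one regime only.

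The proof of the $2n+1$ theorem applies nonlinear independent component analysis (ICA) within each regime, so the index has to unmix all $n$ variables. We instead compare two regimes at the same index value. Their likelihood ratio involves only two scalar functions, namely the target's exogenous variable as abducted in each regime. A number of index values independent of $n$ resolves these two functions, and only the roots remain to be unmixed. Our contributions are:

1. **An exact criterion.** Once the non-root nodes respond to the index, isomorphism and counterfactual identifiability are both equivalent to a condition on the root noise alone (Theorem 1). The sufficiency part contains the $2n+1$ theorem.
2. **Fewer index values and non-Gaussian noise.** The count falls from $2n+1$ to $r+1$ for Gaussian noise (Corollary 2), which is tight (Proposition 5). It is at most $\max(4,2r+1)$ for noise of unknown analytic shape (Corollary 3).
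3. **One regime carrying the index.** Each other regime need be observed at one index value only. With Gaussian noise, $n+1$ distributions suffice (Theorem 4) and $n-1$ never do (Proposition 5).

## 2 Related Works

**Identifiability from an auxiliary variable:** Nonlinear ICA uses $n+1$ auxiliary values for one-parameter exponential families (Hyvärinen & Morioka, 2016), and $2n+1$ for general families or Gaussians with changing means and variances (Hyvärinen et al., 2019; Khemakhem et al., 2020). Liu et al. (2024) keep the count $2n+1$ for latent additive-noise models with two-parameter exponential-family noise. Anonymous (2027) keeps it as well; that is the closest work to ours and supplies our framework. Ng et al. (2025) use general environments and recover the variables up to mixing with surrounding parents.

**Identifiability from interventions:** Two perfect interventions per node identify nonparametric latent variables up to element-wise maps (von Kügelgen et al., 2023; Varıcı et al., 2024). One per node suffices when the graph is known (Wendong et al., 2023). These results use single-node changes, whereas the index in Theorem 1 may change all noise laws at once. Buchholz et al. (2023) identify linear Gaussian SCMs from $n+1$ distributions. Theorem 4 attains that count for nonlinear mechanisms, although our interventions keep the target's noise and theirs may change it. Logarithmic counts are available for linear models (Lee et al., 2026) or from paired samples (Cao et al., 2026).

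**Counterfactual identification:** Chen & Du (2025) derive counterfactual identifiability from an isomorphism of SCMs. Montagna & Locatello (2026) obtain it from two auxiliary environments. In both works the causal variables are observed.

## 3 Latent SCMs and Counterfactual Identifiability

**Latent SCMs:** The two definitions in this section follow Anonymous (2027, Defs. 1–5 and 7).

**Definition 1** (Latent SCM)**.** *For an index value $u\in\mathcal U$ and a regime $v\in\mathcal V$, a **latent SCM** $\mathcal M$ generates*

$$z_i=m_i^{v}(z_{\mathrm{pa}(i)})+\varepsilon_i,\qquad x=f(z),\qquad \varepsilon\sim p(\cdot\mid u)=\prod_{i=1}^n p_i(\cdot\mid u).\tag{1}$$

*The graph is acyclic, the mechanisms $m_i^v$ are smooth, and each edge is used in some regime. The decoder $f:\mathbb R^n\to\mathbb R^d$ is a smooth embedding.*

We call $(p_i(\cdot\mid u))_{u\in\mathcal U}$ the *noise family* of node $i$, and a pair $(u,v)$ a *cell*. Two models are *observationally equivalent* if they give $x$ the same law in every observed cell. All cells are observed unless stated otherwise.

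Throughout, noise densities are smooth, positive and bounded, and the decoders of two compared models have the same image $\mathcal X$. Both conventions hold under the hypotheses of the $2n+1$ theorem, the second by Lemma A4 of that work.

**Equivalences:** A bijection of $\mathbb R^m$ is *element-wise* if it permutes the coordinates and applies a scalar map to each. It is *element-wise affine* if those maps are affine.

**Definition 2** (Isomorphism and consistency)**.** *Models $\mathcal M,\widehat{\mathcal M}$ are **isomorphic** if there are element-wise affine maps $\Phi_\varepsilon,\Phi_z$, with the same permutation and slopes, such that:*

*(i) $\Phi_\varepsilon$ carries $p(\cdot\mid u)$ to $\hat p(\cdot\mid u)$ for all $u$;*

*(ii) in every regime, if $\varepsilon$ produces $z$ in $\mathcal M$, then $\Phi_\varepsilon(\varepsilon)$ produces $\Phi_z(z)$ in $\widehat{\mathcal M}$;*

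*(iii) the permutation matches the graphs, and $\hat f=f\circ\Phi_z^{-1}$.*

*They are **counterfactually consistent** if, for all index values and regimes, they give the same joint law to a factual observation and any finite set of its counterfactuals, all computed from one draw of the noise. Interventions are translated by a fixed permutation $\sigma$ and continuous bijections $\rho_i,\tau_i$. Thus $do(z_i=c)$ becomes $do(\hat z_{\sigma(i)}=\tau_i(c))$, the perfect intervention $z_i=c+\varepsilon_i$ becomes $\hat z_{\sigma(i)}=\rho_i(c)+\hat\varepsilon_{\sigma(i)}$, and soft interventions are translated likewise.*

Isomorphic models are counterfactually consistent (Anonymous, 2027, Thm. 1). We call $\mathcal M$ *counterfactually identifiable* if it is consistent with every observationally equivalent model that satisfies the two assumptions below.

## 4 Reaching the Isomorphism from the Roots

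**Assumption 1** (Interventions)**.** *A reference regime $v_0$ and a set $\mathcal D$ of designated regimes are given. Each $v\in\mathcal D$ arises from $v_0$ by replacing one mechanism $m_j^{v_0}$ with a constant $c_j$, where $m_j^{v_0}\not\equiv c_j$. The targets are unknown and distinct, and they include every non-root node.*

This is the intervention assumption of the $2n+1$ theorem, except that roots may also be targeted.

For a noise family $q$, put $\gamma(t)=(\log q(t\mid u))_{u\in\mathcal U}$. We call the family **rich** if the four vectors

$$\gamma'(s),\quad\gamma''(s),\quad\gamma'(t),\quad\gamma''(t)\tag{2}$$

are linearly independent for a dense set of $(s,t)\in\mathbb R^2$. This condition concerns one node, and four index values can satisfy it.

**Assumption 2** (Noise)**.** *Every noise family belongs to a fixed class $\mathcal N$, each member of which is Gaussian or rich.*

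**Definition 3** (Responsive nodes and rigid sets)**.** *A node $j$ is **responsive** if $z\mapsto m_j^{v_0}(z_{\mathrm{pa}(j)})$ is constant on no nonempty open subset of $\mathbb R^n$, and its noise family is either rich, or Gaussian with a mean that depends on $u$.*

*A set $B$ of nodes is **rigid** if every diffeomorphism of $\mathbb R^B$ that carries $\prod_{i\in B}p_i(\cdot\mid u)$ to $\prod_{i\in B}q_i(\cdot\mid u)$ for all $u$, with $q_i\in\mathcal N$, is element-wise affine.*

Every nonconstant analytic mechanism meets the first requirement, and a root never does. Rigidity says that nonlinear ICA on the noise of $B$ is identifiable. It involves neither the mechanisms nor the decoder.

**Theorem 1** (Reduction to the roots; proof in Appendix B)**.** *Let $\mathcal M$ satisfy Assumptions 1 and 2, and let $B$ be its set of non-responsive nodes. Each of the following statements implies the next:*

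*(a) $B$ is rigid;*

*(b) every observationally equivalent model satisfying Assumptions 1 and 2 is isomorphic to $\mathcal M$;*

*(c) $\mathcal M$ is counterfactually identifiable.*

*If every non-root node is responsive and no regime changes a root mechanism, the three statements are equivalent.*

**Gaussian noise:** Let $\varepsilon_i$ have mean $\mu_i(u)$ and standard deviation $\omega_i(u)$. For index values $u^0,\dots,u^k$, put

$$a_i(u)=1-\frac{\omega_i(u^0)^2}{\omega_i(u)^2},\qquad b_i(u)=\frac{\omega_i(u^0)\,(\mu_i(u)-\mu_i(u^0))}{\omega_i(u)^2},\tag{3}$$

and let $a_i,b_i\in\mathbb R^k$ list their values at $u^1,\dots,u^k$. These index values **separate** $B$ if the $b_i$, $i\in B$, are linearly independent and the $a_i$, $i\in B$, are nonzero and pairwise distinct.

**Corollary 2** ($r+1$ index values; proof in Appendix C.1)**.** *Let $\mathcal N$ be the class of Gaussian families. A set of nodes is rigid if it is a singleton or is separated. Hence, if Assumption 1 holds and no non-root reference mechanism is constant on an open set, then (b) and (c) hold in both of these cases:*

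*(i) there is one root, and there are two index values between which the mean of every non-root noise differs;*

*(ii) there are $r$ roots and $r+1$ index values, and the means and variances lie outside a Lebesgue-null set that does not depend on the mechanisms or the decoder.*

The $2n+1$ theorem assumes an invertible contrast matrix of natural parameters. The pair $(a_i,b_i)$ is an invertible linear image of the two rows of that matrix belonging to node $i$. The assumption therefore makes all $2n$ vectors $a_i,b_i$ linearly independent. Every set is then separated, and the $2n+1$ theorem follows from (a)$\Rightarrow$(b).

**Non-Gaussian noise:** A family is *location–scale* if its members are increasing affine images of one density, its *shape*.

**Corollary 3** (Unknown shapes; proof in Appendix C.2)**.** *Let $\mathcal N$ contain exactly the location–scale families that are Gaussian or rich. Fix any positive, bounded, real-analytic densities $q_1,\dots,q_n$, and let $\varepsilon_i=\mu_i(u)+\omega_i(u)\xi_i$ with $\xi_i\sim q_i$. Let $\mathcal U$ be finite with $|\mathcal U|\ge\max(4,2r+1)$.*

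*For almost every $(\mu,\omega)$, Assumption 2 holds. Moreover, (b) and (c) hold for every model with this noise that satisfies Assumption 1, has $r$ roots, and has no non-root reference mechanism that is constant on an open set.*

The competing model may use other shapes, so the shapes are identified too. The corollary covers the Student-$t$ and Gaussian-mixture laws that Anonymous (2027, App. H.5) examined empirically.

## 5 Reaching the Isomorphism from Few Cells

Remark A8 of Anonymous (2027) asks whether index variation in a single regime is enough. Part (i) below answers yes. Part (ii) also confines that variation to the roots.

**Theorem 4** (One regime carrying the index; proof in Appendix D)**.** *Let $\mathcal M,\widehat{\mathcal M}$ satisfy Assumptions 1 and 2. Suppose they agree on all cells of one regime $v^*$ and on at least one cell of every other regime. They are isomorphic if $\mathcal M$ meets either condition:*

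*(i) the set of all nodes is rigid;*

*(ii) $\mathcal N$ is the Gaussian class and $v^*=v_0$; some index values $u^0,\dots,u^k$ separate a set $B$ and leave the noise laws outside $B$ unchanged; and every $j\notin B$ is a target for which $\{m_j^{v_0}=c_j\}$ has empty interior.*

Let $\mathcal V=\{v_0\}\cup\mathcal D$ with only non-roots targeted, and take $B$ to be the roots. Then (ii) uses $r+1$ cells of $v_0$ and $n-r$ further cells. One may also take $B=\emptyset$: if each root is shifted in a designated regime, no index is needed. Either way the total is $n+1$.

| Result | Noise | Index values | Cells |
|---|---|---|---|
| $2n+1$ theorem | Gaussian | $2n+1$ | $(2n+1)(n-r+1)$ |
| Corollary 2 | Gaussian | $r+1$ | $(r+1)(n-r+1)$ |
| Corollary 3 | unknown analytic shapes | $\max(4,2r+1)$ | $\max(4,2r+1)(n-r+1)$ |
| Theorem 4(ii) | Gaussian, index moves roots only | $r+1$ | $n+1$ |

## 6 Tightness of the Counts

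**Proposition 5** (Lower bounds; proof in Appendix E)**.** *Let $n\ge2$ and let $\mathcal M$ satisfy Assumptions 1 and 2. It is not counterfactually identifiable in any of the following cases.*

*(i) There are $r\ge2$ roots, whose mechanisms no regime changes. Either $|\mathcal U|\le r-1$, or $|\mathcal U|=r$ and the roots are Gaussian with $\omega_i(u^1)>\omega_i(u^0)$ for every root $i$.*

*(ii) $\mathcal V=\{v_0\}\cup\mathcal D$, the reference SCM is $z_1=\varepsilon_1$, $z_j=z_{j-1}+\varepsilon_j$, the targets are $2,\dots,n$ with $c_j=0$, and $\varepsilon\sim N(0,\omega(u)^2I)$.*

*(iii) At most $n-1$ cells are observed.*

*(iv) $\mathcal V=\{v_0\}\cup\mathcal D$, $|\mathcal U|\le n-1$, and on some nonempty open set $m_j^{v_0}=c_j$ for all targets $j$.*

By (i) and (ii), the number $r+1$ in Corollary 2(ii) cannot be lowered for any $r$. Cases (ii) and (iv) show that neither the moving mean nor the condition on mechanisms can be deleted from Definition 3. By (iii), Theorem 4 is within one cell of the best possible design.

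## 7 Conclusion

Once the non-root nodes are intervened on and respond to the index, counterfactual identifiability depends only on the root noise. This makes the number of index values independent of the number of non-root nodes and admits non-Gaussian noise. The main **limitations** are additive noise, one perfect intervention per non-root node, and the absence of finite-sample guarantees. We do not know whether the count in Corollary 3 is optimal, or whether Theorem 4(ii) extends to unknown shapes.

## A Notation

Hatted objects belong to $\widehat{\mathcal M}$. We regard $z=f^{-1}$ and $\varepsilon_i^v=z_i-m_i^v$ as functions on $\mathcal X$, and write $e=\varepsilon^{v_0}$. Each $\varepsilon^v$ is a global chart, in which $z_i$ depends only on the coordinates of $i$ and its ancestors. The map $z\mapsto\varepsilon^v$ has unit Jacobian, so cell $(u,v)$ has density $\prod_i p_i(\varepsilon_i^v\mid u)$ in the chart $z$.

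For $v\in\mathcal D$ with target $j$ in $\mathcal M$ and target $\hat\jmath$ in $\widehat{\mathcal M}$, put

$$s=e_j,\qquad t=\varepsilon_j^v,\qquad\delta=t-s=m_j^{v_0}-c_j,$$

and define $\hat s,\hat t,\hat\delta$ in the same way at $\hat\jmath$. The differentials $ds,dt,d\hat s,d\hat t$ never vanish. In the chart $e$, the function $\delta$ does not depend on $e_j$. Hence $ds\wedge dt\ne0$ exactly where $d\delta\neq0$, and likewise with hats.

Let $\gamma,\hat\gamma$ be the log-density curves of the two targets. Let $L^u$ be the continuous log-likelihood ratio of cell $(u,v)$ to cell $(u,v_0)$, and put $L=(L^u)_u$. Computing it in both models gives

$$L=\gamma(t)-\gamma(s)=\hat\gamma(\hat t)-\hat\gamma(\hat s)\quad\text{on }\mathcal X.\tag{4}$$

Component $u$ of this identity needs agreement on those two cells only.

To *standardize* a Gaussian noise at $u^0$ is to replace it by $\xi=(\varepsilon-\mu(u^0))/\omega(u^0)$. With the notation of (3), its log-density at $u$ is then

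$$-\tfrac12(1-a(u))\,\xi^2+b(u)\,\xi+\text{const}.\tag{5}$$

We apply the same affine map to $s$ and $t$, and rescale $\delta$ accordingly.

## B Proof of Theorem 1: reduction to the roots

**Roadmap.** Appendix B.1 identifies the noise at each responsive node from (4). Appendix B.2 shows that identifying all the noise in one regime gives the isomorphism. Appendix B.3 joins the two by rigidity, and Appendix B.4 proves the converse.

### B.1 Identifying the responsive nodes

Here $\mathcal M,\widehat{\mathcal M}$ satisfy Assumptions 1 and 2 and agree on all cells. Equation (4) presents one surface as a translation surface in two ways, a situation studied by Lie (see Scheffers, 1904). Step 1 below adapts the mixed-derivative argument of Hyvärinen et al. (2019) to it.

**Lemma A1** (Rich target)**.** *If $j$ is responsive with a rich noise family, then $\hat s$ is an affine function of $s$.*

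*Proof. Step 1 (two local alternatives).* The set $G=\{d\delta\ne0\}$ is open and dense, and $(s,t)$ is a submersion on it. So the vectors (2) are independent on a dense open subset $G_0$ of $G$.

At a point of $G_0$, the differential $dL=\gamma'(t)\,dt-\gamma'(s)\,ds$ has rank two. By (4), $d\hat s,d\hat t$ span the same plane as $ds,dt$. Locally, $(s,t)$ is therefore a smooth function of $(\hat s,\hat t)$ with invertible Jacobian. Applying $\partial^2/\partial\hat s\,\partial\hat t$ to (4) gives

$$\gamma''(t)\,t_{\hat s}t_{\hat t}+\gamma'(t)\,t_{\hat s\hat t}-\gamma''(s)\,s_{\hat s}s_{\hat t}-\gamma'(s)\,s_{\hat s\hat t}=0.$$

Hence $t_{\hat s}t_{\hat t}=s_{\hat s}s_{\hat t}=0$, and the Jacobian is diagonal or antidiagonal. That is, one of the following holds:

$$\text{(I)}\ \ d\hat s\wedge ds=d\hat t\wedge dt=0,\qquad\text{(II)}\ \ d\hat s\wedge dt=d\hat t\wedge ds=0.$$

Both conditions are closed, so one of them holds at every point of $\mathcal X$.

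*Step 2 (excluding the swap).* Under either alternative, $ds\wedge dt$ and $d\hat s\wedge d\hat t$ vanish together. Thus $G=\{d\hat\delta\ne0\}$. This set is invariant under changing $\hat e_{\hat\jmath}$ alone, so $\hat s$ takes every real value on each connected component $C$ of $G$.

The alternatives are exclusive on $G$, so one of them holds throughout $C$. Suppose it is (II). Differentiating (4) and comparing the multiples of $dt$ gives $\gamma'(t)\,dt=-\hat\gamma'(\hat s)\,d\hat s$. For fixed $u$, the product $p_j(t\mid u)\,\hat p_{\hat\jmath}(\hat s\mid u)$ is therefore a positive constant on $C$. Since $p_j(\cdot\mid u)$ is bounded, $\hat p_{\hat\jmath}(\cdot\mid u)$ is bounded away from zero on $\mathbb R$. This is impossible for a density. So (I) holds on $G$, and by density on $\mathcal X$.

*Step 3 (the map is affine).* By (I), $\hat s=h(s)$ for a diffeomorphism $h$ of $\mathbb R$. Comparing the multiples of $ds$ in the differential of (4) gives $\gamma'(s)=\hat\gamma'(h(s))h'(s)$ on $G$, where $s$ takes every value. So $\gamma-\hat\gamma\circ h$ is constant.

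On the other hand, $h$ carries $p_j(\cdot\mid u)$ to $\hat p_{\hat\jmath}(\cdot\mid u)$, so every component of $\gamma-\hat\gamma\circ h$ equals $\log|h'|$. Hence $h'$ is constant. ∎

**Lemma A2** (Gaussian target)**.** *If $j$ is responsive with a Gaussian noise family, then $\hat s$ is an affine function of $s$.*

*Proof. Step 1 (the competing target is Gaussian).* Choose $u^0,u^1$ with $\mu_j(u^0)\ne\mu_j(u^1)$ and standardize at $u^0$. By (5),

$$L^u=(1-a(u))K+b(u)\,\delta,\qquad K=-\delta\,(s+\delta/2),\tag{6}$$

where $a(u^0)=b(u^0)=0$ and $b(u^1)\ne0$. Thus $L$ is an injective linear image of $(K,\delta)$ and takes values in a two-dimensional subspace $\Pi$.

Since $dK\wedge d\delta=-\delta\,ds\wedge d\delta\not\equiv0$, the map $L$ has rank two somewhere. Near such a point, $(\hat s,\hat t)$ covers an open subset of $\mathbb R^2$. There $\hat\gamma(\hat t)-\hat\gamma(\hat s)\in\Pi$, so the four vectors (2) for $\hat\gamma$ lie in $\Pi$. The family at $\hat\jmath$ is therefore not rich, and by Assumption 2 it is Gaussian.

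Standardize it at $u^0$ too. Then (6) holds with hats, and its component $u^0$ gives

$$K=-\delta\,(s+\delta/2)=-\hat\delta\,(\hat s+\hat\delta/2).\tag{7}$$

*Step 2 (the mechanism changes are proportional).* Write $a,b,\hat a,\hat b$ for the values at $u^1$, and put $\alpha=\hat a-a$. Component $u^1$ gives

$$\alpha K+b\delta=\hat b\hat\delta.\tag{8}$$

Suppose $\alpha\ne0$. Fix the coordinates of $e$ other than $e_j$ so that $\delta\neq0$. Along the resulting line, $K$ takes every real value.

At the point where $\alpha K=-b\delta$, we have $K\ne0$. Then $\hat\delta\neq0$ by (7), and (8) forces $\hat b=0$. At the point where $K=0$, equation (8) now gives $b\delta=0$, a contradiction. So $\alpha=0$, and (8) yields $\hat\delta=\kappa\delta$ for a constant $\kappa\neq0$.

*Step 3 (the factor is a sign).* In cell $(u^0,v_0)$, the variable $s$ is standard normal and independent of $\delta$, and likewise with hats. Computing $\mathbb E\,e^{K/2}$ from both sides of (7) gives

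$$\mathbb E\exp(-\delta^2/8)=\mathbb E\exp(-\kappa^2\delta^2/8).$$

The right side is strictly decreasing in $\kappa^2$, so $\kappa^2=1$. Then (7) gives $\hat s=\kappa s$ on the dense set $\{\delta\neq0\}$, hence everywhere. ∎

### B.2 From the noise in one regime to the isomorphism

We use the following fact about real random variables:

$$X,Y\text{ independent and }X+Y\overset d=X\quad\Longrightarrow\quad Y=0\text{ a.s.}\tag{9}$$

Indeed, the characteristic function of $X$ is nonzero near the origin, so that of $Y$ equals one there.

Call $\Delta:\mathbb R^n\to\mathbb R^n$ *acyclic* if, in some order of the coordinates, each component depends only on strictly earlier coordinates. The next lemma is a nonlinear relative of identifiability from known error variances (Loh & Bühlmann, 2014).

**Lemma A3** (Known noise determines the mechanisms)**.** *Let a random vector $y$ have a positive density, and let $\Delta,\hat\Delta$ be continuous and acyclic, possibly in different orders. If $y-\Delta(y)$ and $y-\hat\Delta(y)$ have the same product law, then $\Delta=\hat\Delta$.*

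*Proof.* Put $\eta=y-\Delta(y)$ and argue by induction along the order of $\hat\Delta$. Let $S$ be the predecessors of $i$, and suppose $\Delta_l=\hat\Delta_l$ for $l\in S$. Then $y_S$, and with it $\hat\Delta_i(y)$, is a function of $\eta_S$. By acyclicity, $\Delta_i(y)$ is a function of the coordinates of $\eta$ other than $\eta_i$.

So $Y=\Delta_i(y)-\hat\Delta_i(y)$ is independent of $\eta_i$. Also $\eta_i+Y=y_i-\hat\Delta_i(y)$ has the law of $\eta_i$. By (9) and continuity, $\Delta_i=\hat\Delta_i$. ∎

**Proposition A4** (Completion)**.** *Let $\mathcal M,\widehat{\mathcal M}$ satisfy Assumption 1 and agree on all cells of $v^*$ and on one cell of every other regime. If $\hat\varepsilon^{v^*}=\Phi\circ\varepsilon^{v^*}$ with $\Phi$ element-wise affine, then the models are isomorphic.*

*Proof. Step 1 (the noise in every regime).* The map $\Phi$ carries $p(\cdot\mid u)$ to $\hat p(\cdot\mid u)$ for all $u$. Applying $\Phi^{-1}$ to the exogenous and causal variables of $\widehat{\mathcal M}$ gives an isomorphic copy that satisfies Assumption 1. We may therefore assume $\Phi=\mathrm{id}$ and $\hat p=p$.

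Put $y=\varepsilon^{v^*}=\hat\varepsilon^{v^*}$. For any regime $v$, we have $\varepsilon^v=y-\Delta(y)$ with $\Delta_i=m_i^v-m_i^{v^*}$. This $\Delta$ is acyclic in the chart $y$, and likewise with hats. Lemma A3, applied in an observed cell of $v$, gives $\hat\varepsilon^v=\varepsilon^v$.

*Step 2 (causal variables and graph).* This step follows Anonymous (2027, Prop. A7). The target of $v\in\mathcal D$ is the unique coordinate in which $\varepsilon^v$ and $\varepsilon^{v_0}$ differ, so it is the same in both models. At a target $j$,

$$z_j-c_j=\varepsilon_j^v=\hat z_j-\hat c_j.$$

A node that is not a target is a root in both models, and the same identity holds in $v_0$ with its constant mechanisms. Thus $\hat z-z$ is constant.

It follows that $\hat m_i^v-m_i^v=\hat z_i-z_i$ is constant on $\mathcal X$, so corresponding mechanisms depend on the same variables. Each edge is used in some regime, so the graphs agree. Definition 2 holds with $\Phi_\varepsilon=\mathrm{id}$ and $\Phi_z$ a translation. ∎

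### B.3 Sufficiency

Assume (a), and let $\widehat{\mathcal M}$ be as in (b). By Lemmas A1 and A2, for each $j\notin B$ some coordinate $\hat e_{\sigma(j)}$ is a nonconstant affine function of $e_j$. The map $\sigma$ is injective because $e$ is a chart. Let $\hat B$ be the complement of its image.

For each value $y$ of $e_{B^c}$, the transition map $\hat e\circ e^{-1}$ restricts to a diffeomorphism $\Psi_y:\mathbb R^B\to\mathbb R^{\hat B}$. Consider the change-of-variables formula for cell $(u,v_0)$. The Jacobian is block triangular, and the factors belonging to $B^c$ cancel because those marginals correspond. What remains says that $\Psi_y$ carries $\prod_{i\in B}p_i(\cdot\mid u)$ to $\prod_{i\in\hat B}\hat p_i(\cdot\mid u)$, for all $u$ and $y$.

By rigidity, each $\Psi_y$ is element-wise affine. A monotone map between two positive densities on $\mathbb R$ is determined by its direction, so only finitely many such maps are possible. By continuity, $\Psi_y$ does not depend on $y$.

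Thus $\hat e\circ e^{-1}$ is element-wise affine, and Proposition A4 gives (b). Statement (c) follows because isomorphic models are consistent.

### B.4 Necessity

**Lemma A5** (Consistency forces element-wise coordinates)**.** *If $\mathcal M,\widehat{\mathcal M}$ are counterfactually consistent, then $\hat z_{\sigma(i)}=\tau_i(z_i)$ on $\mathcal X$ for every $i$.*

*Proof.* Under $do(z_i=c)$, the support in $\mathcal X$ of the counterfactual observation is $\{z_i=c\}$. Under the translated intervention it is $\{\hat z_{\sigma(i)}=\tau_i(c)\}$. The laws agree, so these sets agree for every $c$. ∎

**Proposition A6** (Remixing the roots)**.** *If no regime changes a root mechanism and $\mathcal M$ is counterfactually identifiable, then its set $R$ of roots is rigid.*

*Proof. Step 1 (an equivalent model).* Let $\Psi$ carry the root noise to a product of families $q_i\in\mathcal N$, as in Definition 3. Write $m_R$ for the constant root mechanisms and put

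$$\Phi(z)=(\Psi(z_R-m_R),\,z_{R^c}).$$

Define $\widehat{\mathcal M}$ as follows. The nodes of $R$ have zero mechanisms and noise families $q_i$. Every other node keeps its noise and has mechanisms $m_j^v\circ\Phi^{-1}$, with the variables these use as its parents. The decoder is $f\circ\Phi^{-1}$.

The new graph is acyclic, since any added edge starts at a root, and Assumptions 1 and 2 hold. The draw $\hat\varepsilon=(\Psi(\varepsilon_R),\varepsilon_{R^c})$ produces the same $x$ as $\varepsilon$ in every regime. So the models are observationally equivalent, and hence consistent.

*Step 2 ($\Psi$ is element-wise affine).* By Lemma A5, $\Phi$ is element-wise, with smooth scalar maps $\tau_i$ and $\sigma(R)=R$. As in Anonymous (2027, Lemma 2), consider the perfect intervention $z_i=c+\varepsilon_i$ at a root. Equality of the joint factual and counterfactual laws, with continuity, gives

$$\tau_i(c+\varepsilon_i)=\rho_i(c)+\tau_i(m_i+\varepsilon_i)\qquad\text{for all }c,\varepsilon_i.$$

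Differentiating in $\varepsilon_i$ and varying $c$ shows that $\tau_i'$ is constant. ∎

If every non-root is responsive, then $B=R$, and Proposition A6 gives (c)$\Rightarrow$(a). This completes the proof of Theorem 1. ∎

## C Proofs of Corollaries 2 and 3: rigid sets

### C.1 Gaussian noise

**Lemma A7** (Separated coordinates)**.** *Let a diffeomorphism $\Psi$ of $\mathbb R^m$ carry a product Gaussian $p(\cdot\mid u^l)$ to a product Gaussian $\hat p(\cdot\mid u^l)$ for $l=0,\dots,k$. Suppose that, for $p$, these values separate $B$ and $a_i=b_i=0$ for $i\notin B$. Then for each $i\in B$, some coordinate of $\Psi$ is an affine function of the $i$-th input.*

*Proof. Step 1 (the parameters agree).* Standardize both sides at $u^0$ and put

$$w(\xi)=\sum_i\left(\tfrac12a_i\xi_i^2+b_i\xi_i\right)\in\mathbb R^k.$$

Likelihood ratios are preserved, so $w-\hat w\circ\Psi$ is constant. Fix $\theta\in\mathbb R^k$ and write $\alpha_i=\langle a_i,\theta\rangle$, $\beta_i=\langle b_i,\theta\rangle$. For standard normal $\xi$ and small $\lambda$,

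$$\frac{d}{d\lambda}\log\mathbb E\,e^{\lambda\langle w,\theta\rangle}=\sum_{\alpha_i\ne0}\left[\frac{\alpha_i}{2(1-\alpha_i\lambda)}+\frac{\beta_i^2}{2\alpha_i(1-\alpha_i\lambda)^2}-\frac{\beta_i^2}{2\alpha_i}\right]+\lambda\sum_{\alpha_i=0}\beta_i^2.$$

This rational function equals its hatted version up to an additive constant. Its residues determine the multiset of the $\alpha_i$. Its double poles and linear term determine the sum of $\beta_i^2$ over the nodes with any given value of $\alpha_i$.

For each $\theta$, some permutation therefore matches the $\hat\alpha_i$ with the $\alpha_i$. Since $\mathbb R^k$ is not a finite union of proper subspaces, one permutation works for all $\theta$. After relabeling, $\hat a_i=a_i$.

For $\theta$ outside finitely many hyperplanes, the $\alpha_i$ with $i\in B$ are distinct and nonzero. Then $\hat\beta_i^2=\beta_i^2$ for $i\in B$, and $\hat\beta_i=0$ otherwise. Hence $\hat b_i=\pm b_i$, and after changing signs of coordinates, $\hat w=w$. Taking expectations removes the constant, so $w\circ\Psi=w$.

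*Step 2 (restriction to $B$).* The map $w$ depends only on $\xi_B$, and its derivative at zero has the independent columns $b_i$. Choose $|B|$ of its components to form $y:\mathbb R^B\to\mathbb R^B$ with $\det Dy(0)\ne0$. As $y$ is polynomial, $Z=\{\det Dy\ne0\}$ is open and dense.

Differentiating $y(\Psi_B(\xi))=y(\xi_B)$ in $\xi_l$, for $l\notin B$, gives $\partial_l\Psi_B=0$ on the dense set where $\Psi_B\in Z$. So $\Psi_B=\psi(\xi_B)$. The same holds for $\Psi^{-1}$. Thus $\psi$ is a diffeomorphism of $\mathbb R^B$ that preserves $y$ and the standard Gaussian law. By the chain rule it also preserves $Z$. From now on $\xi\in\mathbb R^B$.

*Step 3 ($\psi$ fixes the origin).* Preservation of the Gaussian law reads

$$J:=|\det D\psi|=e^{g},\qquad g=\tfrac12\left(|\psi(\xi)|^2-|\xi|^2\right).$$

Near a point of $Z$, the map $\psi$ is $y$ followed by a local inverse of $y$, so it is analytic and semialgebraic. On any short segment there, $g$ and $J$ are algebraic functions of one variable.

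On a compact connected Riemann surface where both are meromorphic, $dg=dJ/J$. The right side has only simple poles, whereas a pole of $g$ would give $dg$ a pole of order at least two. So $g$ has no poles and is constant on the segment.

Hence $dg=0$ on $Z$, and by density on $\mathbb R^B$. Both $|\psi|^2$ and $|\xi|^2$ have minimum zero, so $g=0$ and $\psi(0)=0$.

*Step 4 ($\psi$ is the identity).* Since $y$ is injective near zero and $y\circ\psi=y$, we have $\psi=\mathrm{id}$ near zero.

By Bézout's inequality, a fiber of the quadratic map $y$ contains at most $2^{|B|}$ points of $Z$. The map $\psi$ permutes these points. So its iterate of order $(2^{|B|})!$ is the identity on $Z$, and hence everywhere.

Averaging the Euclidean metric over the iterates makes $\psi$ an isometry. An isometry of a connected Riemannian manifold is determined by its value and differential at one point. Therefore $\psi=\mathrm{id}$. ∎

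*Proof of Corollary 2.* A diffeomorphism of $\mathbb R$ carrying one Gaussian law to another is monotone, hence affine. So singletons are rigid. Separated sets are rigid by Lemma A7 with $m=|B|$.

In case (i), the root is the only non-responsive node. In case (ii), take $k=r$. A constant mean at a non-root node, or a failure to separate the roots, is a nontrivial algebraic condition on the means and standard deviations. Outside the resulting null set, the non-responsive nodes are the roots and they form a rigid set. Theorem 1 applies in both cases. ∎

### C.2 Unknown shapes

*Proof of Corollary 3.* We use two standard facts. Linearly independent real-analytic functions on $\mathbb R$ have a Wronskian that is not identically zero. A nonzero analytic function of the parameters $(\mu,\omega)$ and further real arguments is, for almost every $(\mu,\omega)$, nonzero on a dense set of those arguments.

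For a shape $q=e^\ell$, write $g_{\mu,\omega}(t)=\omega^{-1}\ell'((t-\mu)/\omega)$ for the score at location $\mu$ and scale $\omega$.

*Step 1 (responsiveness).* Suppose the span of all the $g_{\mu,\omega}$ has dimension at most three. Being finite-dimensional and translation invariant, it is closed under differentiation and consists of exponential polynomials. Dilation invariance makes its finite set of exponents invariant under positive scaling, so zero is the only exponent. Then $\ell'$ is a polynomial of degree at most two, and integrability makes $q$ Gaussian.

A non-Gaussian shape therefore has four independent scores. For the curve $\gamma$ restricted to four index values, let $W$ be the Wronskian of the components of $\gamma'$. Taylor expansion gives

$$\det\big(\gamma'(s),\gamma''(s),\gamma'(t),\gamma''(t)\big)=\tfrac1{12}W(s)(t-s)^4+O(|t-s|^5).$$

So this determinant is a nonzero analytic function of $(\mu,\omega,s,t)$, and the family is rich for almost every $(\mu,\omega)$. A Gaussian family has a nonconstant mean for almost every $(\mu,\omega)$. Thus Assumption 2 holds and every non-root is responsive. It remains to show that the roots, labeled $1,\dots,r$, are rigid.

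*Step 2 (the root map is element-wise).* Put

$$w_i(t)=\left(\log\frac{p_i(t\mid u^l)}{p_i(t\mid u^0)}\right)_{l=1}^{2r}.$$

We claim that the determinant of the $2r$ vectors $w_i'(t_i),w_i''(t_i)$ is a nonzero function of the parameters and $(t_1,\dots,t_r)$.

For any shape, the differences $g_{\mu,\omega}-g_{0,1}$ span at least two dimensions. Otherwise their parameter derivatives at $(0,1)$, namely $-\ell''$ and $-(t\ell')'$, would be dependent. Then $(\alpha+\beta t)\ell'$ would be constant for some $(\alpha,\beta)\neq0$. Integrability forces $\ell'$ to have a zero, so $\ell'\equiv0$, which is impossible.

Now let $u^{2i-1},u^{2i}$ differ from $u^0$ only at root $i$, with independent score differences. The determinant becomes a product of nonzero Wronskians in separate variables. This proves the claim. For almost every $(\mu,\omega)$, the $2r$ vectors are therefore independent on a dense set.

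Let $\Psi:t\mapsto\hat t$ be as in Definition 3. Likelihood ratios give $\sum_iw_i(t_i)=\sum_l\hat w_l(\hat t_l)$. Following Hyvärinen et al. (2019), differentiate in $\hat t_l$ and $\hat t_{l'}$ with $l\ne l'$:

$$\sum_i\left(w_i''\,\partial_lt_i\,\partial_{l'}t_i+w_i'\,\partial_l\partial_{l'}t_i\right)=0.$$

Thus $\partial_lt_i\,\partial_{l'}t_i=0$ on a dense set, hence everywhere. The invertible Jacobian has exactly one nonzero entry in each row, and its position is constant by connectedness. So $\Psi$ is element-wise.

*Step 3 (the scalar maps are affine).* Let $h$ be the scalar map at root $i$. Let $A_u$ be the increasing affine map carrying $p_i(\cdot\mid u^0)$ to $p_i(\cdot\mid u)$. Then $hA_uh^{-1}$ is the increasing map between two members of a location–scale family, so it is affine.

For almost every $(\mu,\omega)$, the map $A_{u^1}$ has slope different from one and does not commute with $A_{u^2}$. Their commutator is a nonzero translation. Conjugating it by powers of $A_{u^1}$ gives arbitrarily short nonzero translations, each a commutator in the group generated by the $A_u$.

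Commutators of affine maps are translations, so $h$ conjugates each of these to a translation. Hence $h'$ has arbitrarily small periods and is constant. The roots are rigid, and Theorem 1 applies. ∎

## D Proof of Theorem 4: one regime carrying the index

Under (i), rigidity makes $\hat\varepsilon^{v^*}\circ(\varepsilon^{v^*})^{-1}$ element-wise affine, and Proposition A4 applies.

Assume (ii). Call node $i$ *matched* if some $\hat e_{\sigma(i)}$ is an affine function of $e_i$. By Lemma A7, the set $S$ of matched nodes contains $B$. Suppose some node is unmatched, and let $j$ be the first one in a topological order.

Let $v$ be the designated regime of $j$ and $(u,v)$ an observed cell. Standardize both models at $u$ and use the notation of Appendix A. All strict ancestors of $j$ lie in $S$, so $\delta$ is a function of $e_S$.

*Step 1 (the competing target is unmatched).* Suppose $\hat\jmath=\sigma(i)$ with $i\in S$. Since $i\neq j$, we have $e_i=\varepsilon_i^v$. So $\hat s$ has the same law in cells $(u,v)$ and $(u,v_0)$, namely the standard normal law.

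In cell $(u,v)$, however, $\hat s=\hat t-\hat\delta$, where $\hat t$ is standard normal and independent of $\hat\delta$. By (9), $\hat\delta\equiv0$, contrary to Assumption 1. Hence $\hat\jmath\notin\sigma(S)$.

*Step 2 (the mechanism changes have the same size).* Equation (4) gives

$$L^u=-\delta s-\delta^2/2=-\hat\delta\hat s-\hat\delta^2/2.\tag{10}$$

In cell $(u,v_0)$, the variable $s$ is independent of $e_S$. By Step 1, $\hat s$ is independent of $(e_S,\hat\delta)$. Computing $\mathbb E[\exp(\lambda L^u)\mid e_S]$ from both sides of (10) gives

$$\exp\left(-\tfrac{\lambda(1-\lambda)}2\delta^2\right)=\mathbb E\left[\exp\left(-\tfrac{\lambda(1-\lambda)}2\hat\delta^2\right)\,\middle|\,e_S\right].$$

Choose $\lambda\in(0,1)$ so that $\lambda(1-\lambda)/2$ equals $1/16$, and then $1/8$. The variable $\exp(-\hat\delta^2/16)$ thus has conditional mean $\exp(-\delta^2/16)$ and conditional variance zero. So $\hat\delta^2=\delta^2$ almost surely, and by continuity everywhere.

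*Step 3 (node $j$ is matched).* Now (10) gives $\hat s^2=s^2$ on the dense set $\{\delta\neq0\}$, hence everywhere. The sign of $\hat s$ is constant on each of the connected sets $\{s>0\}$ and $\{s<0\}$. Since $\hat s$ takes both signs, either $\hat s=s$ or $\hat s=-s$ on $\mathcal X$. This contradicts the choice of $j$.

Every node is therefore matched, and Proposition A4 applies. ∎

## E Proof of Proposition 5: lower bounds

Measure-preserving maps are a classical source of non-identifiability (Hyvärinen & Pajunen, 1999). As in Buchholz et al. (2022), we build them from divergence-free flows.

**Lemma A8** (Invisible flows)**.** *Let $q_0,\dots,q_k$ be smooth positive functions on a nonempty open set $O\subseteq\mathbb R^m$, with $m\ge2$. Suppose either that $k\le m-2$, or that $k=m-1$, $O=\mathbb R^m$ and $\log(q_1/q_0)$ is proper. Then some diffeomorphism of $\mathbb R^m$, equal to the identity outside a compact subset of $O$, preserves every measure $q_l\,dx$ and is not element-wise.*

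*Proof.* Put $w_l=\log(q_l/q_0)$ for $1\le l\le k$. We first find a nonzero, closed, compactly supported $(m-1)$-form $\beta$ on $O$ with $dw_l\wedge\beta=0$ for all $l$.

If the maximal rank of $dw$ is at most $m-2$, the constant rank theorem gives a chart $y$ in which $w$ depends only on $y_1,\dots,y_{m-2}$. Take $\beta=dH\wedge dy_1\wedge\dots\wedge dy_{m-2}$ for a nonzero bump function $H$ in that chart. Otherwise $k=m-1$ and $w_1$ is proper. Take $\beta=\chi(w_1)\,dw_1\wedge\dots\wedge dw_{m-1}$, with a bump function $\chi$ chosen so that $\beta\not\equiv0$.

Define a vector field $X$ by $\iota_X(q_0\,dx)=\beta$. Its flow preserves $q_0\,dx$ because $d\beta=0$. It preserves each $w_l$ because $dw_l\wedge\beta=0$. So it preserves every $q_l\,dx$.

For a small positive time the flow is not the identity. In dimension at least two, an element-wise map that equals the identity outside a compact set is the identity. So this map is not element-wise. ∎

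*Proof of Proposition 5.* (i) Apply Lemma A8 to the root noise densities, with $m=r$. In the Gaussian case, $\log(q_1/q_0)$ has a positive definite quadratic part and is therefore proper. The roots are not rigid, and Proposition A6 applies.

(ii) In every cell, $(z_1,z_2)$ has law $N(0,\omega(u)^2I)$ or $N(0,\omega(u)^2\Sigma)$, where $\Sigma=\begin{pmatrix}1&1\\1&2\end{pmatrix}$. The reflection $T$ across an eigenline of $\Sigma$ preserves both laws. It is not a signed permutation, because the eigenlines are neither axes nor diagonals.

Put $\Phi(z)=(T(z_1,z_2),z_3,\dots,z_n)$. Keep the noise and the mechanisms of nodes 1 and 2. Compose the other mechanisms and the decoder with $\Phi^{-1}$, adjusting the parent sets. The resulting model satisfies Assumptions 1 and 2 and is observationally equivalent to $\mathcal M$. By Lemma A5 it is not consistent with $\mathcal M$.

(iii) Apply Lemma A8 to the densities of $z$ in the observed cells, obtaining $\Psi$. The same SCM with decoder $f\circ\Psi^{-1}$ agrees with $\mathcal M$ on those cells. By Lemma A5 it is not consistent with $\mathcal M$.

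(iv) On the given open set $O$, the density of $z$ depends only on $u$. So at most $n-1$ distinct densities occur there. Apply Lemma A8 on $O$ and conclude as in (iii). ∎
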